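# Optimal worst-case bounds for regularizing channel Rényi divergences of order α > 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\alpha\in(1,\infty)$, Fawzi and Fawzi approximate the regularized sandwiched Rényi divergence between two channels, when it is finite, from below and from above using $m$ copies. Their error bound depends only on $\alpha$, $m$ and the dimensions. We determine how far a bound of this kind can be improved. For input dimension $a$ and unrestricted finite output dimension, the worst-case error of the lower approximation is exactly $\frac{\log R_m(a)}{(\alpha-1)m}$ for every $m$. Here $\log R_m(a)$ is the minimax redundancy of i.i.d. states for the Petz divergence of order two. We also treat fixed input and output dimensions $a\ge2$ and $b\ge3$. If $\delta=(\alpha-1)\varepsilon$ is below a universal constant, the number of copies needed for accuracy $\varepsilon$ in the worst case is $\Theta\big(\frac{a\min(a,b)}{\delta}\log\frac1\delta\big)$ for the lower approximation and $\Theta\big(\frac{ab}{\delta}\log\frac1\delta\big)$ for the upper one, with universal constants.

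## 1 Introduction

Fix $\alpha\in(1,\infty)$ and let $\rho,\sigma\ge0$ be operators with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, written $\rho\ll\sigma$. The sandwiched Rényi divergence [2, 3] and the $\#$ Rényi divergence [1] are $\widetilde D_\alpha=\frac1{\alpha-1}\log\widetilde Q_\alpha$ and $D^\#_\alpha=\frac1{\alpha-1}\log Q^\#_\alpha$, where

$$\widetilde Q_\alpha(\rho\|\sigma)=\operatorname{tr}\Big[\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big],\qquad Q^\#_\alpha(\rho\|\sigma)=\min_{A\ge0}\{\operatorname{tr}A:\ \rho\le\sigma\#_{1/\alpha}A\}.$$

Here $\#_{1/\alpha}$ is the matrix geometric mean, and logarithms are in base 2. Let $\mathcal N,\mathcal M$ be completely positive maps with input space $X$, output space $Y$ and Choi matrices $0\ne J^{\mathcal N}\ll J^{\mathcal M}$. Either divergence $\mathbf D$ extends to such a pair by

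$$\mathbf D(\mathcal N\|\mathcal M)=\sup_\theta\mathbf D\big(\theta^{1/2}J^{\mathcal N}\theta^{1/2}\,\big\|\,\theta^{1/2}J^{\mathcal M}\theta^{1/2}\big),\tag{1}$$

where $\theta$ ranges over the states on $X$.

Channel divergences need not be additive [4], so one considers $\widetilde D^{\rm reg}_\alpha(\mathcal N\|\mathcal M)=\lim_m\frac1m\widetilde D_\alpha(\mathcal N^{\otimes m}\|\mathcal M^{\otimes m})$. Fawzi and Fawzi [1] showed that this quantity determines the strong converse exponent of channel discrimination. They also showed how to compute it, using the two hierarchies

$$\tfrac1m\widetilde D_\alpha(\mathcal N^{\otimes m}\|\mathcal M^{\otimes m})\ \le\ \widetilde D^{\rm reg}_\alpha(\mathcal N\|\mathcal M)\ \le\ \tfrac1mD^\#_\alpha(\mathcal N^{\otimes m}\|\mathcal M^{\otimes m}).\tag{2}$$

Let $\widetilde\Delta_\alpha(m;a,b)$ and $\Delta^\#_\alpha(m;a,b)$ be the suprema of the gaps in the left and right inequalities of (2), over all pairs as above with $\dim X=a$ and $\dim Y=b$. With $d=ab$, their result [1, Theorem 5.1] reads

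$$\widetilde\Delta_\alpha(m;a,b),\ \Delta^\#_\alpha(m;a,b)\ \le\ \frac{\alpha}{\alpha-1}\,\frac{(d^2+d)\log(m+d)}{m}.\tag{3}$$

Since then, symmetry has been used to make the upper hierarchy efficient in fixed dimension [5], and $\widetilde D_\alpha^{\rm reg}$ has been written as an optimization over a reference system of unbounded size [6]. The closest lower bound is due to Xu and Fang [7, Remarks 3.2 and 3.3]. They show that the error of the lower hierarchy at level $m$ is at least $1/m$ times its error at level one. That first error never exceeds $\frac{\log a}{\alpha-1}$, so this leaves open whether any polynomial dependence on the dimension is needed in (3).

**Contributions.** We show that such a dependence is needed, and we identify it. Our exact result involves

$$R_m(a):=\min_{\theta>0}\ \max_\omega\ \operatorname{tr}\big[(\omega^2)^{\otimes m}\,\theta^{-1}\big],\tag{4}$$

where $\omega$ is a state on $\mathbb C^a$ and $\theta$ is a state on $(\mathbb C^a)^{\otimes m}$. Thus $\log R_m(a)$ is the radius of the set of i.i.d. states in the Petz divergence of order two. The analogous radius was studied by Hayashi [8] for the Umegaki divergence, and in [9] for classical Rényi divergences.

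- For every $\alpha\in(1,\infty)$, $a\ge1$ and $m\ge1$, we prove (Theorem 4.2)
$$\sup_b\widetilde\Delta_\alpha(m;a,b)=\frac{\log R_m(a)}{(\alpha-1)m}.$$
One input state, independent of the maps and of $\alpha$, always achieves this accuracy. We have $R_1(a)=a$ and, for fixed $a$, $\log R_m(a)=\frac{a^2-1}2\log m+O(1)$ (Lemma A.2).
- Let $a,b\ge2$ and $n=a\min(a,b)$. For $m\ge n$, the quantity $(\alpha-1)\widetilde\Delta_\alpha(m;a,b)$ is within universal constant factors of $\frac nm\log(1+\frac mn)$. The same holds for $\Delta^\#_\alpha$ with $d$ in place of $n$, and both lower bounds hold for all $m$ (Theorem 5.1). So the correct dependence in (3) is linear in $d$.
- For trace-preserving maps, the first result is unchanged and the second holds when $b\ge3$ (Proposition 5.3).

We use complex interpolation, which Beigi [10] first applied to $\widetilde D_\alpha$. George, Berta and Tomamichel [11] recently used interpolation norms, their duals and their behaviour under tensor products to define a Rényi conditional mutual information. In our examples, the input marginal of $J^{\mathcal N}$ moves under the flow $(J^{\mathcal M})^{\mathrm it}$. A related invariance under the modular flow appears as an additivity criterion in [7, Theorem 4.1].

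**Remark 1.1** (Meaning of the lower bounds). Like (3), our results concern errors that are uniform over all pairs of given dimensions. The examples depend on $m$ and have very ill-conditioned Choi matrices. They do not give the convergence rate of a fixed pair, and they do not limit algorithms other than (2).

### 1.1 Notation

All spaces are finite dimensional, and we put $u=1-1/\alpha$. An operator $\theta$ on $X^{\otimes m}$ is identified with $\theta\otimes I$ on $(X\otimes Y)^{\otimes m}$. For $\eta\in(0,1)$, $\mathscr D_\eta$ is the set of states on $X^{\otimes m}$ with $\theta\ge\eta a^{-m}I$. For $w\in X\otimes Y$, let $\|w\|_1=\operatorname{tr}\sqrt{\operatorname{tr}_Y|w\rangle\langle w|}$.

Given a pair of maps, $\widetilde Q_m(\theta)$ and $Q^\#_m(\theta)$ are the values of $\widetilde Q_\alpha$ and $Q^\#_\alpha$ on the operators in (1) for $\mathcal N^{\otimes m},\mathcal M^{\otimes m}$. Their suprema $\widetilde Q_m$ and $Q_m^\#$ may be taken over $\theta>0$ [1, Lemma A.2 and the proof of Theorem 4.1]. By (2) and (3),

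$$Q^{\rm reg}:=2^{(\alpha-1)\widetilde D^{\rm reg}_\alpha(\mathcal N\|\mathcal M)}=\sup_m\widetilde Q_m^{1/m}=\inf_m(Q^\#_m)^{1/m}.\tag{5}$$

Padding the Choi matrices with zeros changes none of these quantities, so both worst-case errors are nondecreasing in $a$ and $b$.

We fix a minimizer $\theta_m$ in (4). It exists because $\omega=I/a$ keeps $\operatorname{tr}\theta^{-1}$ bounded along a minimizing sequence. By homogeneity,

$$\operatorname{tr}(A^{\otimes m}\theta_m^{-1})\le R_m(a)\,(\operatorname{tr}\sqrt A)^{2m}\qquad\text{for all }A\ge0\text{ on }X.\tag{6}$$

Finally, $p(j,r)$ is the largest point probability of the multinomial distribution with $j$ trials and $r$ equally likely outcomes. We also set $\varphi(x)=\frac{\log(1+x)}x$. This function is decreasing, is at most $\log e$, and satisfies $\varphi(Cx)\ge\varphi(x)/C$ for $C\ge1$.

## 2 Geometric means and complex interpolation

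For $A>0$ and $B\ge0$, the geometric mean is $A\#_uB=A^{1/2}(A^{-1/2}BA^{-1/2})^uA^{1/2}$. We need the following standard properties; see [12] and [1, Section 2].

(i) It is monotone in both arguments and homogeneous of degree $1/\alpha$ in $A$.

(ii) $T^*(A\#_uB)T\le(T^*AT)\#_u(T^*BT)$ for every injective linear map $T$.

(iii) $A\#_uB\ll B$.

(iv) If $B>0$, then $A\#_uB=B\#_{1-u}A$ and $(A\#_uB)^{-1}=A^{-1}\#_uB^{-1}$.

For $A,B>0$, define $F_{A,B}(z)=(A^{-1/2}BA^{-1/2})^{z/2}A^{1/2}$. Then $F_{A,B}(z)^*F_{A,B}(z)=A\#_{\operatorname{Re}z}B$. In particular, up to a unitary on the left, $F_{A,B}$ equals $A^{1/2}$ on the line $\operatorname{Re}z=0$ and $B^{1/2}$ on the line $\operatorname{Re}z=1$.

Suppose that $J^{\mathcal M}=B^{-1}$ and $J^{\mathcal N}=VV^*$. For $\theta>0$, the definition of $\widetilde Q_\alpha$ gives

$$\widetilde Q_m(\theta)=\big\|F_{\theta,B^{\otimes m}}(u)V^{\otimes m}\big\|_{2\alpha}^{2\alpha}=\operatorname{tr}\Big[\big((V^{\otimes m})^*(\theta\#_uB^{\otimes m})V^{\otimes m}\big)^\alpha\Big].\tag{7}$$

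By (i), this is monotone and homogeneous of degree one in $\theta$. Mixing $\theta$ with the maximally mixed state therefore shows

$$\widetilde Q_m\le(1-\eta)^{-1}\max_{\theta\in\mathscr D_\eta}\widetilde Q_m(\theta).\tag{8}$$

Call a function *admissible* if it is bounded and continuous on the strip $0\le\operatorname{Re}z\le1$ and analytic inside. We use three classical results.

**Stein's inequality** [10, Theorem 2]. If $G$ is an admissible matrix function and $\frac1q=\frac{1-u}{q_0}+\frac u{q_1}$, its Schatten norms satisfy
$$\|G(u)\|_q\le\sup_t\|G(\mathrm it)\|_{q_0}^{1-u}\ \sup_t\|G(1+\mathrm it)\|_{q_1}^{u}.$$

**Duality** [13, Corollary 4.5.2]. Given two norms $\|\cdot\|_{(0)},\|\cdot\|_{(1)}$ on a finite-dimensional complex space, the interpolation norm of $V$ is the infimum of $\max_{j=0,1}\sup_t\|V(j+\mathrm it)\|_{(j)}$ over admissible functions with $V(u)=V$. Its dual norm is the interpolation norm of the two dual norms.

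**Hirschman's inequality** [14] (see also [15]). If $g$ is an admissible scalar function with $|g|\le1$ on $\operatorname{Re}z=1$, then
$$\log|g(u)|\le(1-u)\int_{\mathbb R}\log|g(\mathrm it)|\,h_u(t)\,dt,\qquad h_u(t)=\frac{\sin\pi u}{2(1-u)(\cosh\pi t-\cos\pi u)}.$$

The function $h_u$ is an even probability density. For $\beta>0$, let $\mathbb E_\beta$ be the expectation over $t$ when $t/\beta$ has density $h_u$.

**Lemma 2.1.** *Let $A>0$, let $H$ be Hermitian and let $w$ be a unit vector. Put $v=e^{-u\beta H}w$ and $w_t=e^{-\mathrm itH}w$. Then*

$$-\mathbb E_\beta\log\langle w_t,A^{-1}w_t\rangle\ \le\ \alpha\log\langle v,(A\#_ue^{2\beta H})v\rangle\ \le\ \mathbb E_\beta\log\langle w_t,Aw_t\rangle .$$

*Proof.* The vector function $f(z)=F_{A,e^{2\beta H}}(z)\,e^{-z\beta H}w$ is admissible and satisfies
$$\|f(1+\mathrm it)\|=1,\qquad\|f(\mathrm it)\|^2=\langle w_{\beta t},Aw_{\beta t}\rangle,\qquad\|f(u)\|^2=\langle v,(A\#_ue^{2\beta H})v\rangle.$$
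Hirschman's inequality for $g(z)=\langle f(u),f(z)\rangle/\|f(u)\|$ gives the upper bound.

Next let $v'=e^{u\beta H}w$, so that $\langle v',v\rangle=1$. By (iv) and Cauchy–Schwarz,
$$1\le\langle v,(A\#_ue^{2\beta H})v\rangle\,\langle v',(A^{-1}\#_ue^{-2\beta H})v'\rangle.$$
Apply the upper bound to the last factor, with $A^{-1}$ and $-H$. Since $h_u$ is even, this gives the lower bound. ∎

Let $\mathbb E$ be the expectation over uniform $t\in[0,2\pi]$. As $\beta\to\infty$, the law of $t$ modulo $2\pi$ under $\mathbb E_\beta$ tends to the uniform law in total variation, as one sees by approximating $h_u$ in $L^1$ by step functions. If $H$ has integer eigenvalues and eigenprojectors $P_E$, then $w_t$ is $2\pi$-periodic and

$$\big\|\mathbb E\,|w_t\rangle\langle w_t|\big\|_\infty=\Big\|\sum_EP_E|w\rangle\langle w|P_E\Big\|_\infty=\max_E\|P_Ew\|^2.\tag{9}$$

## 3 Upper bounds

The first bound does not involve the output dimension.

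**Proposition 3.1.** *For every pair with input dimension $a$ and $0\neq J^{\mathcal N}\ll J^{\mathcal M}$, and every $m\ge1$,*
$$(Q^{\rm reg})^m\le R_m(a)\,\widetilde Q_m(\theta_m).$$

*Proof.* Assume first that $J^{\mathcal M}=B^{-1}$ is invertible, and let $V=(J^{\mathcal N})^{1/2}$. On operators $Z$ on $X\otimes Y$, consider the norms
$$\|Z\|_{(0)}=\|\operatorname{tr}_YZZ^*\|_\infty^{1/2},\qquad\|Z\|_{(1)}=\|B^{1/2}Z\|_\infty.$$
The first is the operator norm of $Z$ rearranged as a matrix with row index in $X$. Their duals for the pairing $\operatorname{tr}(SZ)$ are therefore
$$\|S\|^*_{(0)}=\operatorname{tr}\sqrt{\operatorname{tr}_YS^*S},\qquad\|S\|^*_{(1)}=\|SB^{-1/2}\|_1 .$$
Let $\kappa$ be the interpolation norm of $V$.

Take an admissible $V(z)$ with $V(u)=V$ and a state $\theta>0$ on $X^{\otimes l}$. The function $G(z)=F_{\theta,B^{\otimes l}}(z)V(z)^{\otimes l}$ satisfies
$$\|G(\mathrm it)\|_2\le\|V(\mathrm it)\|_{(0)}^l,\qquad \|G(1+\mathrm it)\|_\infty=\|V(1+\mathrm it)\|^l_{(1)}.$$
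Stein's inequality and (7) give $\widetilde Q_l\le\kappa^{2\alpha l}$ for all $l$. Hence $Q^{\rm reg}\le\kappa^{2\alpha}$.

Now let $0<\kappa'<\kappa$. By duality, there is an admissible $S(z)$ with $\|S(j+\mathrm it)\|^*_{(j)}\le1$ for $j=0,1$ and $|\operatorname{tr}S(u)V|\ge\kappa'$. Put $F=F_{\theta_m,B^{\otimes m}}$ and $G'(z)=S(z)^{\otimes m}F(z)^{-1}$. Then $\|G'(1+\mathrm it)\|_1\le1$, and (6) gives
$$\|G'(\mathrm it)\|_2^2=\operatorname{tr}\big[(\operatorname{tr}_YS(\mathrm it)^*S(\mathrm it))^{\otimes m}\theta_m^{-1}\big]\le R_m(a).$$
By Stein's inequality, $\|G'(u)\|_q\le R_m(a)^{1/(2\alpha)}$, where $q$ is the exponent conjugate to $2\alpha$. Hölder's inequality now yields
$$\kappa'^m\le\big|\operatorname{tr}\big[G'(u)\,F(u)V^{\otimes m}\big]\big|\le\big(R_m(a)\,\widetilde Q_m(\theta_m)\big)^{1/(2\alpha)}.$$
Letting $\kappa'\to\kappa$ proves the claim for invertible $J^{\mathcal M}$.

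In general, replace $J^{\mathcal M}$ by $J^{\mathcal M}+\gamma I$ and mark the resulting quantities with $\gamma$. As $\widetilde Q_\alpha$ is nonincreasing in its second argument,
$$\widetilde Q^\gamma_l(\theta)^{m/l}\le R_m(a)\,\widetilde Q^\gamma_m(\theta_m)\le R_m(a)\,\widetilde Q_m(\theta_m)$$
for all $l$ and $\theta$. Let $\gamma\to0$ using lower semicontinuity [1, Lemma A.3], and then take the supremum over $\theta$ and $l$. ∎

The second bound covers both hierarchies. It rests on rounding a spectrum before pinching, a device used in [16].

**Lemma 3.2.** *Let $\rho\ll\sigma$, and suppose that the nonzero eigenvalues of $\sigma$ lie in at most $v$ of the intervals $(2^{i-1},2^i]$, $i\in\mathbb Z$. Then $Q^\#_\alpha(\rho\|\sigma)\le2v\,\widetilde Q_\alpha(\rho\|\sigma)$.*

*Proof.* Restrict to the support of $\sigma$. Rounding its eigenvalues up gives an operator $\tau$ with $\sigma\le\tau\le2\sigma$ and at most $v$ distinct eigenvalues. Let $\mathcal P$ be the pinching map of $\tau$, and put
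$$G=\sigma^{-1/2}\rho\,\sigma^{-1/2},\qquad Z=\tau^{\frac1{2\alpha}}G\,\tau^{\frac1{2\alpha}},\qquad Z'=\big(v\,\mathcal P(Z^\alpha)\big)^{1/\alpha}.$$
The pinching inequality and the operator monotonicity of $x^{1/\alpha}$ give $Z'\ge Z$. Since $Z'$ commutes with $\tau$, it follows that $G':=\tau^{-1/\alpha}Z'\ge G$.

The operator $A=\sigma^{1/2}G'^{\alpha}\sigma^{1/2}$ is feasible, because $\sigma\#_{1/\alpha}A=\sigma^{1/2}G'\sigma^{1/2}\ge\rho$. Its trace satisfies
$$\operatorname{tr}A\le\operatorname{tr}\tau G'^\alpha=v\operatorname{tr}Z^\alpha=v\operatorname{tr}\big(G^{1/2}\tau^{1/\alpha}G^{1/2}\big)^\alpha\le2v\operatorname{tr}\big(G^{1/2}\sigma^{1/\alpha}G^{1/2}\big)^\alpha .$$
The last trace is $\widetilde Q_\alpha(\rho\|\sigma)$. ∎

**Proposition 3.3.** *For every pair with dimensions $a,b$ and $J^{\mathcal N}\ll J^{\mathcal M}$, and every $m\ge1$,*
$$Q^\#_m\le4(m\log a+3)\binom{m+d-1}{m}\widetilde Q_m .$$

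*Proof.* For $\theta>0$, the proof of [1, Theorem 4.1] shows that $Q^\#_m(\theta)$ is the minimum of $\operatorname{tr}\theta A$ over a set of positive operators independent of $\theta$. As in (8), this gives $Q^\#_m\le2\sup_{\theta\in\mathscr D_{1/2}}Q^\#_m(\theta)$.

Let $\theta\in\mathscr D_{1/2}$ and $J=(J^{\mathcal M})^{\otimes m}$. The operator $\theta^{1/2}J\theta^{1/2}$ has the same spectrum as $J^{1/2}\theta J^{1/2}$, which lies between $J/(2a^m)$ and $J$. Each of its nonzero eigenvalues is thus in $[x/(2a^m),x]$ for some nonzero eigenvalue $x$ of $J$. There are at most $\binom{m+d-1}m$ values of $x$, and each such interval meets at most $m\log a+3$ dyadic intervals. Lemma 3.2 finishes the proof. ∎

## 4 Lower bounds

### 4.1 Maps associated with a periodic orbit

Let $\mathcal S\subseteq X\otimes Y$ be a subspace with projector $P$. Let $H$ be a Hermitian operator on $\mathcal S$ with integer eigenvalues, let $w\in\mathcal S$ be a unit vector, and put $w_t=e^{-\mathrm itH}w$. For a state $\theta>0$ on $X^{\otimes m}$, define

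$$W_t(\theta)=\min\big\{\langle y,\theta y\rangle:\ y\in(X\otimes Y)^{\otimes m},\ P^{\otimes m}y=w_t^{\otimes m}\big\}.\tag{10}$$

Let $G_\theta$ be the inverse of $P^{\otimes m}\theta^{-1}P^{\otimes m}$ on $\mathcal S^{\otimes m}$, known as the shorted operator [17]. The minimum in (10) is attained at $y=\theta^{-1}G_\theta w_t^{\otimes m}$ and equals $\langle w_t^{\otimes m},G_\theta w_t^{\otimes m}\rangle$. For $\theta\in\mathscr D_\eta$, it lies in $[\eta a^{-m},1]$.

In the next bound, the term that comes from the regularized divergence is optimized separately at each time $t$. In the term that comes from level $m$, one state $\theta$ has to serve all times.

**Proposition 4.1.** *For all $\mathcal S,H,w$ as above and all $\eta\in(0,1)$,*
$$(\alpha-1)\,m\,\widetilde\Delta_\alpha(m;a,b)\ \ge\ \log(1-\eta)-2m\,\mathbb E\log\|w_t\|_1-\max_{\theta\in\mathscr D_\eta}\mathbb E\log W_t(\theta).$$

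*Proof.* For $\beta>0$ and $\gamma\ge0$, put $B_\gamma=e^{2\beta H}\oplus\gamma I_{\mathcal S^\perp}$ and $v=e^{-u\beta H}w$. For $\gamma>0$, define a pair of maps by
$$J^{\mathcal N}=|v\rangle\langle v|,\qquad J^{\mathcal M}=B_\gamma^{-1}.$$
Extend $H$ by $\frac{\ln\gamma}{2\beta}I$ on $\mathcal S^\perp$, which does not change the orbit of $w$. Apply (7), the lower bound of Lemma 2.1 on $l$ copies, and (6). This gives
$$\log\widetilde Q_l(\theta_l)\ge-\log R_l(a)-2l\,\mathbb E_\beta\log\|w_t\|_1 .$$
Since $R_l(a)$ grows polynomially in $l$ (Lemma A.2), we obtain, for every $\gamma>0$,

$$\log Q^{\rm reg}\ge-2\,\mathbb E_\beta\log\|w_t\|_1.\tag{11}$$

We next bound $\widetilde Q_m$. Write $x=v^{\otimes m}$. As $\gamma\to0$, $\widetilde Q_m(\theta)$ tends to $\langle x,(\theta\#_uB_0^{\otimes m})x\rangle^\alpha$, uniformly on the compact set $\mathscr D_\eta$. The map $T=\theta^{-1}G_\theta$, defined on $\mathcal S^{\otimes m}$, satisfies $P^{\otimes m}T=I$ and $T^*\theta T=G_\theta$. By (iii) and then (ii),
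$$\langle x,(\theta\#_uB_0^{\otimes m})x\rangle=\langle Tx,(\theta\#_uB_0^{\otimes m})Tx\rangle\le\big\langle x,\big(G_\theta\#_u(e^{2\beta H})^{\otimes m}\big)x\big\rangle ,$$
where the last expression is evaluated on $\mathcal S^{\otimes m}$. The upper bound of Lemma 2.1 and (8) give

$$\limsup_{\gamma\to0}\ \log\widetilde Q_m\le-\log(1-\eta)+\max_{\theta\in\mathscr D_\eta}\mathbb E_\beta\log W_t(\theta).\tag{12}$$

For every pair, $(\alpha-1)m\widetilde\Delta_\alpha\ge m\log Q^{\rm reg}-\log\widetilde Q_m$. Insert (11) and (12), and let $\beta\to\infty$. The integrands are periodic and uniformly bounded, so $\mathbb E_\beta$ tends to $\mathbb E$ uniformly in $\theta$. ∎

### 4.2 The exact error for a given input dimension

**Theorem 4.2.** *For all $\alpha\in(1,\infty)$ and all integers $a,m\ge1$,*
$$\sup_b\widetilde\Delta_\alpha(m;a,b)=\frac{\log R_m(a)}{(\alpha-1)m}.$$

*Proof.* Proposition 3.1 gives the inequality $\le$. For the reverse inequality, we place in the output a discrete clock of the kind studied in [18], and let it select the input marginal.

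Fix finitely many states $\omega_i$ on $X$ and positive probabilities $\mu_i$. Divide the circle $\mathbb R/2\pi\mathbb Z$ into arcs $I_i$ of lengths $2\pi\mu_i$. Let $\psi_i\in X\otimes\mathbb C^a$ purify the state $\rho_i=\omega_i^2/\operatorname{tr}\omega_i^2$. Take $Y=\mathbb C^a\otimes\mathbb C^L$, and let $\mathcal S$ be spanned by the orthonormal vectors
$$e_l=\psi_{i(l)}\otimes|l\rangle\quad(0\le l<L),\qquad\text{where }2\pi l/L\in I_{i(l)}.$$
For $0\le j<L$, let $H$ have eigenvalue $j$ on $\sum_le^{2\pi\mathrm ijl/L}e_l$. With $w=e_0$,
$$|\langle e_l,w_t\rangle|=\frac1L\Big|\sum_{j=0}^{L-1}e^{\mathrm ij(2\pi l/L-t)}\Big|\le\frac1{L\,|\sin(\pi l/L-t/2)|}.$$
Put $q_i(t)=\sum_{l:\,i(l)=i}|\langle e_l,w_t\rangle|^2$. The last estimate shows that $q_i(t)\to1$ as $L\to\infty$, for every $t$ in the interior of $I_i$.

The marginal of $w_t$ on $X$ is $\sum_iq_i(t)\rho_i$. Hence $\|w_t\|_1^2\to1/\operatorname{tr}\omega_i^2$ in the interior of $I_i$. Since $\theta$ does not act on the clock registers, $G_\theta$ is diagonal in the basis $e_{l_1}\otimes\dots\otimes e_{l_m}$. Therefore
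$$W_t(\theta)=\sum_{i_1,\dots,i_m}\frac{q_{i_1}(t)\cdots q_{i_m}(t)}{\operatorname{tr}[(\rho_{i_1}\otimes\dots\otimes\rho_{i_m})\theta^{-1}]}.$$
For $t$ in the interior of $I_i$, this tends to $1/\operatorname{tr}(\rho_i^{\otimes m}\theta^{-1})$, uniformly on $\mathscr D_\eta$. Proposition 4.1 and dominated convergence give

$$(\alpha-1)\,m\sup_b\widetilde\Delta_\alpha(m;a,b)\ge\log(1-\eta)+\min_{\theta\in\mathscr D_\eta}\sum_i\mu_i\log\operatorname{tr}\big[(\omega_i^2)^{\otimes m}\theta^{-1}\big].\tag{13}$$

Each logarithm in the sum is convex in $\theta$. Indeed, for a nonzero vector $\psi$, the function $1/\langle\psi,\theta^{-1}\psi\rangle=\min\{\langle y,\theta y\rangle:\langle\psi,y\rangle=1\}$ is positive and concave. By the minimax theorem on the compact convex set $\mathscr D_\eta$, the supremum of the last term of (13) over finitely supported distributions equals
$$\min_{\theta\in\mathscr D_\eta}\max_\omega\log\operatorname{tr}\big[(\omega^2)^{\otimes m}\theta^{-1}\big]\ \ge\ \log R_m(a).$$
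Letting $\eta\to0$ completes the proof. ∎

### 4.3 The lower hierarchy for a given output dimension

The clock above requires a large output space. We now use one frequency for each entry of a rectangular matrix, which gives the correct order in every dimension. All implied constants in this subsection are universal.

**Proposition 4.3.** *There is a universal $c>0$ such that, for all $\alpha\in(1,\infty)$, $a\ge2$ and $b,m\ge1$,*
$$(\alpha-1)\widetilde\Delta_\alpha(m;a,b)\ge c\,\varphi(m/n),\qquad n=a\min(a,b).$$

We first describe the example. Let $k\ge1$ and $a'\ge120k$, and put
$$r=a'k,\qquad s=(m/r)^{1/3},\qquad K=\binom{m+k^2}{k^2}.$$
Take $Y=\mathbb C^k$ and $X=\mathbb C^k\oplus X'$ with $\dim X'=a'$. Let $\psi\in\mathbb C^k\otimes Y$ be a maximally entangled unit vector, and let $e_1,\dots,e_r$ be the product basis of $X'\otimes Y$. On $\mathcal S=\mathbb C\psi\oplus(X'\otimes Y)$, set $H\psi=0$ and $He_i=L^ie_i$ for an integer $L>m$. We use the orbit
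$$w_t=\frac{\psi+s^{-1}\zeta_t}{\sqrt{1+s^{-2}}},\qquad\zeta_t=\frac1{\sqrt r}\sum_{i=1}^re^{-\mathrm itL^i}e_i .$$
Let $\rho_t$ be the marginal of $\zeta_t$ on $X'$. Put $\xi_t=k\|\rho_t\|_\infty$ and $\mathcal T=\{t:\xi_t\le s\}$.

For $j\le m$, the total energy of $e_{i_1}\otimes\dots\otimes e_{i_j}$ determines how often each index occurs. So (9) gives

$$\mathbb E\,|\zeta_t\rangle\langle\zeta_t|^{\otimes j}\le p(j,r)\,I.\tag{14}$$

**Lemma 4.4.** *If $s\ge2e$, then every state $\theta>0$ on $X^{\otimes m}$ satisfies*
$$\mathbb E\big[\mathbf 1_{\mathcal T}\,k^mW_t(\theta)\big]\le K^{10}\,2^{O(r)}\,s^{-r/2}.$$

*Proof.* We use the Schur–Weyl facts collected in Lemma A.1. All partitions have at most $k$ rows and at most $m$ boxes. For a partition $\lambda$, $f_\lambda$ is its number of standard tableaux, $U_\lambda(E)$ is the irreducible $\mathrm{GL}(E)$-module, $g_\lambda=\dim U_\lambda(Y)$, and $\Pi_\lambda$ is the isotypic projector on $Y^{\otimes|\lambda|}$.

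*Step 1: a feasible vector for (10).* Define an isometry $\iota_j:\operatorname{Sym}^j(X'\otimes Y)\to\operatorname{Sym}^m(\mathcal S)$ by
$$\iota_j(x)=\binom mj^{-1/2}\sum_{I\subseteq[m],\,|I|=j}x_I\otimes\psi^{\otimes I^c}.$$
Let $\nu$ be a partition of $j$. Let $\mu$ be the partition of $m-j$ into $k$ nonnegative parts that differ by at most one, and put $\lambda=\nu+\mu$. The multinomial coefficient $\binom{m-j}\mu$ is the largest of at most $K$ terms that sum to $k^{m-j}$. Shifting the rows of a standard tableau of shape $\mu$ produces a standard tableau of skew shape $\lambda/\nu$. Writing $f_{\lambda/\nu}$ for the number of the latter, we get

$$\binom{m-j}{\mu}\ge\frac{k^{m-j}}K,\qquad f_{\lambda/\nu}\ge f_\mu\ge\frac{k^{m-j}}{K^2}.\tag{15}$$

The normalized partial trace of $\Pi_\lambda$ over $m-j$ factors commutes with the actions of the unitary and symmetric groups on $Y^{\otimes j}$. It is therefore a scalar $c_\nu$ on the range of $\Pi_\nu$. The branching rule gives $\operatorname{tr}[\Pi_\lambda(\Pi_\nu\otimes I)]=g_\lambda f_\nu f_{\lambda/\nu}$, so
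$$c_\nu=\frac{g_\lambda f_{\lambda/\nu}}{k^{m-j}g_\nu}.$$
Let $x\in\mathcal H_\nu:=\Pi_\nu\operatorname{Sym}^j(X'\otimes Y)$. The operator $\Pi_\lambda$ acts only on the $Y$ factors, and $\psi$ is maximally entangled. Hence
$$P^{\otimes m}\Pi_\lambda(x_I\otimes\psi^{\otimes I^c})=c_\nu\,x_I\otimes\psi^{\otimes I^c}.$$
Thus the map $T_\nu=c_\nu^{-1}\Pi_\lambda\iota_j$ on $\mathcal H_\nu$ satisfies $P^{\otimes m}T_\nu=\iota_j$ and $T_\nu^*T_\nu=c_\nu^{-1}I$. Its range lies in $\Pi_\lambda\operatorname{Sym}^m(X\otimes Y)$. By Lemma A.1 and (15),
$$\operatorname{tr}(T_\nu^*\theta T_\nu)\le\frac{g_\lambda}{c_\nu f_\lambda}\le\frac{K^3}{f_\lambda}.$$

Expanding $w_t^{\otimes m}$ shows that the following vector is feasible in (10):
$$y_t=(1+s^{-2})^{-m/2}\sum_{j=0}^m\ \sum_{|\nu|=j}\binom mj^{1/2}s^{-j}\,T_\nu\Pi_\nu\zeta_t^{\otimes j}.$$
The sum has at most $K$ terms. With $\Gamma_\nu=\mathbb E\big[\mathbf 1_{\mathcal T}\,\Pi_\nu|\zeta_t\rangle\langle\zeta_t|^{\otimes j}\Pi_\nu\big]$, Cauchy–Schwarz gives

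$$\mathbb E[\mathbf 1_{\mathcal T}W_t(\theta)]\le K^5(1+s^{-2})^{-m}\max_\nu\binom mj\frac{s^{-2j}\,\|\Gamma_\nu\|_\infty}{f_\lambda}.\tag{16}$$

*Step 2: averaging over the orbit.* Put $\bar\mu=m/k+1$, which bounds every $\mu_i$. Call row $i$ *long* if $\nu_i>2e\bar\mu/s$, and *short* otherwise. Let $\nu'$ be the partition formed by the short rows, and let $j'=|\nu'|$. Write $\rho^{(\nu)}$ for the action of $\rho$ on $U_\nu(X')$.

The diagram of $\nu'$ is contained in that of $\nu$. By Pieri's rule, $U_\nu(X')$ is a summand of $U_{\nu'}(X')\otimes X'^{\otimes(j-j')}$. Using $\rho_t\le(s/k)I$ on $\mathcal T$ for the last $j-j'$ factors, we find
$$\big\|\mathbb E[\mathbf 1_{\mathcal T}\rho_t^{(\nu)}]\big\|_\infty\le(s/k)^{j-j'}\big\|\mathbb E\rho_t^{(\nu')}\big\|_\infty .$$
Compress (14), with $j'$ in place of $j$, to $\mathcal H_{\nu'}$ and trace out $U_{\nu'}(Y)$. This gives $f_{\nu'}\mathbb E\rho_t^{(\nu')}\le g_{\nu'}\,p(j',r)I$.

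The marginal of $\Gamma_\nu$ on $U_\nu(X')$ is $f_\nu\mathbb E[\mathbf 1_{\mathcal T}\rho_t^{(\nu)}]$. Every positive bipartite operator satisfies $\Gamma_{AB}\le(\dim B)\,\Gamma_A\otimes I$. Combining these three bounds,

$$\|\Gamma_\nu\|_\infty\le K^2\,\frac{f_\nu}{f_{\nu'}}\,(s/k)^{j-j'}\,p(j',r).\tag{17}$$

*Step 3: estimating each row.* We have the identity $\binom mj\binom j\nu\binom{m-j}\mu=\binom m\lambda\prod_i\binom{\lambda_i}{\nu_i}$. Together with (15) and Lemma A.1(c), it yields
$$\binom mj\frac{f_\nu}{f_\lambda}\le K^2k^{j-m}\prod_i\binom{\lambda_i}{\nu_i}.$$
Lemma A.1(c) also gives $1/f_{\nu'}\le\frac K{j'!}\prod_{i\text{ short}}\nu_i!$. Insert these bounds and (17) into (16), and use $\nu_i!\binom{\lambda_i}{\nu_i}\le\lambda_i^{\nu_i}$:
$$\mathbb E[\mathbf 1_{\mathcal T}k^mW_t(\theta)]\le K^{10}(1+s^{-2})^{-m}\max_\nu\frac{p(j',r)}{j'!}\prod_{i\text{ short}}\Big(\frac{k\lambda_i}{s^2}\Big)^{\nu_i}\prod_{i\text{ long}}s^{-\nu_i}\binom{\lambda_i}{\nu_i}.$$

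For a long row, $\binom{\lambda_i}{\nu_i}\le(e\lambda_i/\nu_i)^{\nu_i}\le(e+s/2)^{\nu_i}\le s^{\nu_i}$, so the last product is at most one. For a short row,
$$\frac{k\lambda_i}{s^2}\le\Lambda:=\Big(1+\frac{2e}s\Big)\frac{m+k}{s^2},\qquad sr\le\Lambda\le sr+O(r).$$
Let $(\kappa_1,\dots,\kappa_r)$ attain $p(j',r)$. Every point probability of a Poisson distribution with mean $x$ is $O(x^{-1/2})$, so
$$\frac{\Lambda^{j'}p(j',r)}{j'!}=\prod_{i=1}^r\frac{(\Lambda/r)^{\kappa_i}}{\kappa_i!}\le e^{\Lambda}\,2^{O(r)}s^{-r/2}.$$
Finally, $(1+s^{-2})^{-m}\le e^{-sr+O(r)}$, which cancels $e^\Lambda$ up to a factor $2^{O(r)}$. ∎

*Proof of Proposition 4.3.* First let $a\ge121$. Use the example above with $k=\min(b,\lfloor a/121\rfloor)$ and $a'=a-k$, so that $r\ge n/245$.

We have $\xi_t=\|Z_t\|_\infty^2/a'$, where $Z_t$ is the $a'\times k$ matrix with entries $e^{-\mathrm itL^i}$. As $L\to\infty$, these entries converge in law to independent uniform phases, because each nontrivial character has mean zero once $L$ is large. For an $a'\times k$ real matrix with independent centered entries in $[-1,1]$, the norm exceeds $C(\sqrt{a'}+\sqrt k+x)$ with probability at most $2e^{-x^2}$ [19, Theorem 4.4.5]. Applying this to the real and imaginary parts, we can fix $L>m$ with $\mathbb E\xi_t^2=O(1)$. It follows that
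$$\Pr(\mathcal T^c)=O(s^{-2}),\qquad\mathbb E[\mathbf 1_{\mathcal T^c}\xi_t]=O(s^{-1}).$$

The marginal of $w_t$ on $Y$, and hence its marginal on $X$, has norm at most $(1+\xi_t/s^2)/k$. Taking $y=w_t^{\otimes m}$ in (10) gives $k^mW_t(\theta)\le(1+\xi_t/s^2)^m$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal T^c}\log(k^mW_t(\theta))\big]\le O(m/s^3)=O(r).$$

Since $k^2\le r/120$ and $x\mapsto(e(1+m/x))^x$ is increasing, we have $K\le(e(1+120s^3))^{r/120}$. The bound of Lemma 4.4 is thus at most $2^{O(r)}s^{-r/4}$. Let $s$ be at least a large universal constant $s_0$. Then $\Pr(\mathcal T)\ge1/2$, and Jensen's inequality on $\mathcal T$, together with the previous display, gives
$$\mathbb E\log(k^mW_t(\theta))\le-\tfrac r8\log s+O(r)\le-\tfrac r{16}\log s .$$
As $\|w_t\|_1^2\le k$, Proposition 4.1 with $\eta\to0$ yields
$$(\alpha-1)\widetilde\Delta_\alpha(m;a,b)\ge\frac r{48m}\log\frac mr\qquad\text{for }m\ge s_0^3r.$$
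This proves the claim for these $m$. For smaller $m$, choose a multiple $m'$ of $m$ in $[s_0^3r,2s_0^3r]$. Superadditivity gives $\widetilde\Delta_\alpha(m;a,b)\ge\widetilde\Delta_\alpha(m';a,b)$, which is at least a universal constant divided by $\alpha-1$. This suffices because $\varphi$ is bounded.

For $2\le a\le120$, take $\mathcal S=X\otimes Y=\mathbb C^2\otimes\mathbb C$, $H=\operatorname{diag}(0,1)$ and $w=(1,1)/\sqrt2$. Then $\|w_t\|_1=1$, and (9) gives $\mathbb EW_t(\theta)\le p(m,2)\le(m+1)^{-1/2}$. Proposition 4.1 and Jensen's inequality yield $(\alpha-1)m\widetilde\Delta_\alpha\ge\frac12\log(m+1)$. This suffices because $n\le120^2$. ∎

### 4.4 The upper hierarchy

For the $\#$ hierarchy, maps with a classical input are enough.

**Proposition 4.5.** *For all $\alpha\in(1,\infty)$, $a,m\ge1$ and $b\ge2$,*
$$(\alpha-1)\Delta^\#_\alpha(m;a,b)\ge\tfrac14\,\varphi(m/d).$$

*Proof.* Fix an integer $L>m$. Let $H_1,\dots,H_a$ be diagonal operators on $Y$ whose $d$ diagonal entries are $L,L^2,\dots,L^d$. Let $w^0\in Y$ be the uniform unit vector, put $v_x=e^{-u\beta H_x}w^0$, and define
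$$J^{\mathcal N}=\sum_x|x\rangle\langle x|\otimes|v_x\rangle\langle v_x|,\qquad J^{\mathcal M}=\sum_x|x\rangle\langle x|\otimes e^{-2\beta H_x}.$$
For each $x$ we have $\widetilde Q_\alpha(|v_x\rangle\langle v_x|\,\|\,e^{-2\beta H_x})=1$. Since $\widetilde Q_\alpha$ is multiplicative, jointly convex and homogeneous, $\widetilde Q_l\le1$ for all $l$. Thus $Q^{\rm reg}\le1$.

Use an input string of length $m$ in which each letter $x$ occurs $m_x\in\{\lfloor m/a\rfloor,\lceil m/a\rceil\}$ times. The outputs are $|v\rangle\langle v|$ and $e^{-2\beta H}$, where $H$ is the total Hamiltonian, $w=(w^0)^{\otimes m}$ and $v=e^{-u\beta H}w$.

In the program for $Q^\#_\alpha$, it suffices to take the infimum over $A>0$. By (iv), such an $A$ is feasible exactly when $\langle v,(A^{-1}\#_ue^{2\beta H})v\rangle\le1$. The lower bound of Lemma 2.1 and Jensen's inequality then give $\mathbb E_\beta\langle w_t,Aw_t\rangle\ge1$. Hence $\operatorname{tr}A\ge\|\mathbb E_\beta|w_t\rangle\langle w_t|\|_\infty^{-1}$. Letting $\beta\to\infty$ and using (9), we obtain
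$$(\alpha-1)\,m\,\Delta^\#_\alpha(m;a,b)\ge-\sum_x\log p(m_x,b).$$

If $m\le d$, then $m_x\le b$, and
$$p(m_x,b)=\frac{m_x!}{b^{m_x}}\le\Big(\frac{m_x+1}{2b}\Big)^{m_x}\le(3/4)^{m_x}.$$
The claim follows from $\log\frac43\ge\frac14\log e$.

If $m>d$, let $q=\lfloor m/d\rfloor$, so that $m_x\ge qb$. The function $p(\cdot,b)$ is nonincreasing, and Stirling's bounds give
$$p(m_x,b)\le p(qb,b)\le\sqrt b\,(2\pi q)^{-(b-1)/2}\le(\pi q)^{-(b-1)/2}.$$
The claim follows from $\pi q\ge1+m/d$ and $a(b-1)/2\ge d/4$. ∎

## 5 Consequences

### 5.1 The number of copies needed

**Theorem 5.1.** *There are universal constants $c,C>0$ with the following property. Let $\alpha\in(1,\infty)$ and $a,b\ge2$, and put $n=a\min(a,b)$ and $d=ab$. Then*
$$c\,\varphi(m/n)\le(\alpha-1)\widetilde\Delta_\alpha(m;a,b)\le C\,\varphi(m/n)\qquad\text{for }m\ge n,$$
$$c\,\varphi(m/d)\le(\alpha-1)\Delta^\#_\alpha(m;a,b)\le C\,\varphi(m/d)\qquad\text{for }m\ge d.$$
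*The two lower bounds hold for all $m\ge1$.*

*Proof.* The lower bounds are Propositions 4.3 and 4.5.

For $m\ge d$, we have $\log\binom{m+d-1}m\le d\log(e(1+m/d))$ and
$$\log\big(4(m\log a+3)\big)\le4\log(1+m)\le4d\log(1+m/d).$$
By Proposition 3.3, both errors are therefore at most $C\varphi(m/d)/(\alpha-1)$. This proves the second upper bound, and also the first when $b\le a$. When $b>a$, we have $n=a^2$, and the first upper bound follows from Proposition 3.1 and $R_m(a)\le\binom{m+a^2-1}m$ (Lemma A.2). ∎

Inverting $\varphi$ gives the number of copies.

**Corollary 5.2.** *Under the same assumptions, let $\delta=(\alpha-1)\varepsilon>0$ be below a sufficiently small universal constant. The least $m$ with $\widetilde\Delta_\alpha(m;a,b)\le\varepsilon$ is $\Theta\big(\frac n\delta\log\frac1\delta\big)$. The least $m$ with $\Delta^\#_\alpha(m;a,b)\le\varepsilon$ is $\Theta\big(\frac d\delta\log\frac1\delta\big)$. The implied constants are universal.*

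### 5.2 Trace-preserving maps

**Proposition 5.3.** *For any pair of completely positive maps with dimensions $a,b$ and $0\ne J^{\mathcal N}\ll J^{\mathcal M}$, the two gaps in (2) are limits of the corresponding gaps for pairs of channels with dimensions $a,b+1$. Consequently, when the suprema are restricted to channels, Theorem 4.2 is unchanged, and Theorem 5.1 and Corollary 5.2 hold for $a\ge2$ and $b\ge3$ with adjusted constants.*

*Proof.* Rescaling either map does not change the gaps, so assume $\operatorname{tr}_YJ^{\mathcal N},\operatorname{tr}_YJ^{\mathcal M}\le I/2$. For $q\in(0,1)$, define the channels
$$\mathcal N'(Z)=\mathcal N(Z)\oplus\big(\operatorname{tr}Z-\operatorname{tr}\mathcal N(Z)\big),\qquad\mathcal M'(Z)=q\mathcal M(Z)\oplus\big(\operatorname{tr}Z-q\operatorname{tr}\mathcal M(Z)\big).$$
On $l$ copies, the outputs are block diagonal according to the set of positions that use the extra dimension. Both $\widetilde Q_\alpha$ and $Q^\#_\alpha$ are additive over blocks [1, Proposition 3.5]. The block of the empty set contributes $q^{l(1-\alpha)}$ times the original value.

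Choose $\Lambda\ge2$ with $J^{\mathcal N}\le\Lambda J^{\mathcal M}$. In every other block, the outputs satisfy $\rho\le\Lambda^lq^{-(l-1)}\sigma$ and $\operatorname{tr}\rho\le1$. For either divergence, such a block contributes at most $(\Lambda^lq^{-(l-1)})^{\alpha-1}$ [1, Propositions 3.1 and 3.4]. Thus, for every $l$, as $q\to0$,
$$q^{l(\alpha-1)}\widetilde Q'_l\to\widetilde Q_l,\qquad q^{l(\alpha-1)}Q'^{\#}_l\to Q^\#_l .$$
The supremum and infimum formulas in (5) now imply $q^{\alpha-1}Q'^{\,\rm reg}\to Q^{\rm reg}$. Hence both gaps converge. For the last assertion, replacing $b$ by $b-1$ changes $n$ and $d$ by at most a factor of two. ∎

## 6 Discussion

The two hierarchies in (2) depend differently on the dimensions. For a fixed input dimension, the lower one converges uniformly over all output dimensions. The upper one needs, for small errors, a number of copies proportional to the Choi dimension. When $a=b$, both need order $a^2$ copies for a fixed small value of $(\alpha-1)\varepsilon$.

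Several questions remain. Theorem 4.2 lets the output dimension grow, and we do not know the exact error for fixed $b$. It would be interesting to decide whether $(\alpha-1)m\widetilde\Delta_\alpha(m;a,b)$ is asymptotic to $\frac{n-1}2\log m$. Theorem 5.1 also leaves open the order of the errors for $m$ well below $n$ or $d$, where its lower bounds are only constants.

## A Auxiliary results

Schur–Weyl duality states that $E^{\otimes j}=\bigoplus_{|\lambda|=j}U_\lambda(E)\otimes[\lambda]$, where $[\lambda]$ is the irreducible module of the symmetric group, of dimension $f_\lambda$. We refer to [20] for this and for the branching, Pieri and dimension formulas. As in Lemma 4.4, $Y=\mathbb C^k$, $g_\lambda=\dim U_\lambda(Y)$, $\Pi_\lambda$ is the isotypic projector on $Y^{\otimes j}$, and $K=\binom{m+k^2}{k^2}$.

**Lemma A.1.** *Let $\dim E\ge k$, and let $\lambda$ be a partition of $j\le m$ with at most $k$ rows.*

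*(a) We have $\Pi_\lambda\operatorname{Sym}^j(E\otimes Y)\cong U_\lambda(E)\otimes U_\lambda(Y)$. The projector onto this space has partial trace over $Y^{\otimes j}$ at most $(g_\lambda/f_\lambda)I$. If $\zeta\in E\otimes Y$ has marginal $\rho$ on $E$, then $\Pi_\lambda\zeta^{\otimes j}$ has marginal $f_\lambda\rho^{(\lambda)}$ on $U_\lambda(E)$.*

*(b) There are at most $K$ such partitions in total, and $g_\lambda\le K$.*

*(c) $\binom j\lambda/K\le f_\lambda\le\binom j\lambda$.*

*Proof.* (a) The space $[\lambda]\otimes[\lambda']$ has no nonzero invariant vector unless $\lambda=\lambda'$. In that case, its invariant vectors are the multiples of one maximally entangled vector. The three claims follow from this and from $\rho^{\otimes j}=\bigoplus_\lambda\rho^{(\lambda)}\otimes I_{[\lambda]}$.

(b) Taking $E=Y$ in (a) gives $\sum_{|\lambda|\le m}g_\lambda^2=\sum_{j\le m}\dim\operatorname{Sym}^j(\mathbb C^{k^2})=K$.

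(c) A standard tableau is determined by the sets of entries in its rows, which gives the upper bound. The hook length and hook content formulas give

$$f_\lambda=g_\lambda\binom j\lambda\prod_{i=1}^k\binom{\lambda_i+k-i}{\lambda_i}^{-1}.\tag{18}$$

The product of these $k$ binomial coefficients is at most $\binom{j+k(k-1)/2}{j}\le K$, which gives the lower bound. ∎

The last lemma estimates $R_m(a)$. Its upper bounds use the universal states of [21] and [8].

**Lemma A.2.** *We have $R_1(a)=a$ and $R_m(a)\le\binom{m+a^2-1}m$. For fixed $a$, $\log R_m(a)=\frac{a^2-1}2\log m+O(1)$ as $m\to\infty$.*

*Proof.* If a state $\theta$ satisfies $\omega^{\otimes m}\le g\theta$ for all $\omega$, then $R_m(a)\le g$. For $m=1$, take $\theta=I/a$. Conversely, for any $\theta$, the pure state on its smallest eigenvalue gives a value of at least $a$. For general $m$, the marginal of the maximally mixed state on $\operatorname{Sym}^m(\mathbb C^a\otimes\mathbb C^a)$ works with $g=\binom{m+a^2-1}m$.

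For the asymptotics, use the notation above with $k=a$, and let constants depend on $a$. Every state satisfies $\omega^{\otimes m}\le\sum_\lambda\prod_i(\lambda_i/m)^{\lambda_i}\,\Pi_\lambda$. Weyl's formula gives $g_\lambda\le(m+1)^{a(a-1)/2}$. Stirling's formula gives $\sum_\lambda\binom m\lambda\prod_i(\lambda_i/m)^{\lambda_i}=O(m^{(a-1)/2})$. The dominating operator thus has trace $O(m^{(a^2-1)/2})$, which proves the upper bound.

For the lower bound, let $\omega$ have a Haar random eigenbasis and eigenvalues $x$ uniform on the simplex, and let $A$ be the average of $(\omega^2)^{\otimes m}$. Cauchy–Schwarz gives $R_m(a)\ge\operatorname{tr}(A\theta_m^{-1})\ge(\operatorname{tr}\sqrt A)^2$. On the range of $\Pi_\lambda$, the operator $A$ is $1/g_\lambda$ times the average of the Schur polynomial $s_\lambda(x_1^2,\dots,x_a^2)$, and this polynomial is at least $\prod_ix_i^{2\lambda_i}$. Integrating over $x$,
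$$\sqrt{R_m(a)}\ge\sum_\lambda f_\lambda\sqrt{g_\lambda}\,\Big[\binom{2m}{2\lambda}\binom{2m+a-1}{a-1}\Big]^{-1/2}.$$
Keep only the $\Theta(m^{a-1})$ partitions for which $\lambda/m$ lies in a small fixed neighbourhood of a positive, strictly decreasing probability vector. For these, Weyl's formula, (18) and Stirling's formula give
$$g_\lambda=\Theta\big(m^{a(a-1)/2}\big),\qquad f_\lambda=\Theta\Big(\binom m\lambda\Big),\qquad\binom m\lambda^2\Big/\binom{2m}{2\lambda}=\Theta\big(m^{-(a-1)/2}\big).$$
Summing and squaring yields $R_m(a)=\Omega\big(m^{(a^2-1)/2}\big)$. ∎
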